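# What Each Source Gains from Partial Sharing: Source-wise Minimax Risk and Adaptation in Imaging Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-shared imaging regression lets several data sources borrow strength through common spatial components. Its existing theory bounds the error averaged over equally large sources, and does not say what any one source gains. We determine the minimax risk of each source, up to logarithmic factors, for arbitrary sharing weights, numbers of components and sample sizes, and for any bounded symmetric convex class of components. We assume sub-Gaussian data, a bounded signal-to-noise ratio, and known image covariances that are comparable across sources but may be arbitrarily ill-conditioned. The risk is that of the hardest submodel with a single shared component. One estimator attains it for all sources without knowing the weights, apart from an additive rank term and an additive leverage term. Neither term can be removed. For total-variation classes on square grids, the covariances may be unknown if they are well conditioned. This estimator uses exhaustive search. In the well-conditioned total-variation setting, we also give a polynomial-time estimator that loses a factor cubic in the number of sources.

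## 1 Introduction

Neuroimaging studies often contain diagnostic groups that are too small to be analyzed alone and too different to be merged. Sui et al. (2025) proposed partially-shared imaging regression (PAIR) for this situation. The coefficient image of source $t\in[T]$ is modeled as $C_t=\sum_{r=1}^R w_{tr}B_r$, with piecewise-constant components $B_r$ and an unknown weight matrix $W$. Their theory concerns the average error over sources of equal size. It requires $R\le T$, a well-conditioned $W$, and an eigenvalue condition that forces every source to have at least as many observations as pixels. Their application has two groups, of sizes 182 and 424, three or four components, and 15,000 pixels.

The goal of this paper is to determine how accurately one particular source can be estimated. An average cannot settle this, and neither can a count of the sources that share each component. We will see that a source may gain nothing from a much larger source with which it shares its only component. It may also gain a great deal from a source with which it shares nothing.

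Our answer is a single formula. Suppose that the components lie in a symmetric convex class $K$, and that one source with $m$ observations has minimax risk $\varphi(m)$ over $K$. Under the assumptions of Section 4 (sub-Gaussian data, bounded signal-to-noise ratio, known and comparable covariances), source $t$ has minimax risk
$$
\rho_t=\max_{u\in W[-1,1]^R}\;u_t^2\;\varphi\Big(\sum_{t'}n_{t'}u_{t'}^2\Big)
$$
up to logarithmic factors, where the $n_{t'}$ are the sample sizes. No rank or eigenvalue condition is placed on $W$, and no power of $R$ or $T$ is lost. We also show that not knowing $W$ costs at most $(R+T\ell_t)/n_t$, where $\ell_t\in[0,1]$ is a leverage score, and that both parts of this cost are necessary.

Previous bounds for an individual task address particular forms of similarity. These include sparse differences from the target (Li et al., 2022), proximity to a center, clusters or a subspace (Duan and Wang, 2023), and a representation learned from diverse sources (Du et al., 2021). Recent work treats sparse pairwise deviations (Li and Li, 2026) and estimation of a shared subspace (Cai et al., 2026). Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study the cost of adaptation in other multi-source models. Closest in spirit are Blanchard et al. (2024), who compete task by task with convex combinations of empirical means, and Matsuda (2022), who adapts over multivariate Sobolev ellipsoids under general quadratic loss. Both compete with linear rules, which are suboptimal for total-variation (TV) classes (Sadhanala et al., 2016). We know of no earlier characterization for a general sharing structure and a general convex class.

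Several of our tools are classical. The formula is a many-source counterpart of the hardest one-dimensional subproblem for linear functionals (Donoho, 1994). The telescoping argument comes from real interpolation (Bergh and Löfström, 1976), and the entropy description of $\varphi$ from Yang and Barron (1999). We also use minimum-distance selection (Yatracos, 1985), debiasing weights (Javanmard and Montanari, 2014), Haar sparsity of TV classes (Cohen et al., 1999), and peeling (Agarwal et al., 2008). Producing a short list from which a small sample then chooses is familiar from list-decodable learning (Charikar et al., 2017).

## 2 Problem Description

Source $t$ provides $2n_t\ge2$ observations
$$
Y_{ti}=\langle X_{ti},C_t\rangle+\varepsilon_{ti},\qquad X_{ti},\,C_t\in\mathbb R^{p\times q}.
$$
The factor two allows an even sample split. Scalar covariates are omitted, as in the theory of Sui et al. (2025). Write $n=\sum_t n_t$ and $d=pq$. Let $\Sigma_t$ be the second-moment matrix of the vectorized image in source $t$. Errors are measured with a known positive definite matrix $\Sigma$, through $(f,g)=\langle f,\Sigma g\rangle$ and $\|f\|^2=(f,f)$. For $a,u\in\mathbb R^T$, put
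$$
C_a=\sum_t a_tC_t,\qquad v(a)=\sum_t a_t^2/n_t,\qquad I(u)=\sum_t n_tu_t^2 .
$$
We call $C_a$ a *contrast*.

Let $K\ne\{0\}$ be a compact, convex, symmetric set of images of norm at most one. Let $\mathcal U\subseteq[-1,1]^T$ be compact, convex and symmetric, with support function $h(a)=\max_{u\in\mathcal U}a^\top u$. A set of tuples $(C_1,\dots,C_T)$ is a **$(\mathcal U,K)$-model** if

1. it contains $(u_1f,\dots,u_Tf)$ for all $u\in\mathcal U$ and $f\in K$, and
2. each of its members satisfies $C_a\in h(a)K$ for all $a$.

The PAIR model with weights $W$ consists of all tuples $C_t=\sum_r w_{tr}B_r$ with $B_r\in K$. The size of each component is absorbed into its column of $W$, and we require $\sum_r|w_{tr}|\le1$. This is a $(\mathcal U,K)$-model with $\mathcal U=W[-1,1]^R$ and $h(a)=\|W^\top a\|_1$.

The TV seminorm $\|f\|_{\rm TV}$ is the sum of absolute differences between adjacent pixels. A *jump* is an adjacent pair with unequal values. By the **square setting** we mean that $\Sigma$ is the identity and $p=q\ge2$ is a power of two. In that setting, $\chi_1,\dots,\chi_d$ denotes the orthonormal Haar basis and
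$$
K_{\rm TV}=\{f:\|f\|_{\rm TV}\le1,\ \|f\|\le1\}.
$$

We study two questions.

- (Q1) What is the minimax risk of source $t$ when the sharing structure is known?
- (Q2) Can every source attain that risk when the structure is unknown?

Fix $\delta\in(0,1/2]$ and let $L=\log(end/\delta)$. The letters $A$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on the known constant $\kappa$ of Assumption 1. **The symbols $\lesssim$ and $\gtrsim$ hide such a constant and an absolute power of $L$.**

## 3 Methodology

### 3.1 Splitting a source across complexity scales

Let $D$ range over $1,2,4,\dots,D_1$, where $D_1$ is the smallest power of two that is at least $n$. A *dictionary* is a family of finite sets of images $\mathcal F_D\ni0$ with $\log|\mathcal F_D|\le ALD$. Set $\mathcal F_{1/2}=\{0\}$. For a set of sources $S\ni t$, define
$$
\omega_t^2(S)=\max_D\ \min_{b:\ \mathrm{supp}(b)\subseteq S}\ \big\{D\,v(b)+\mathrm{dist}^2(C_t-C_b,\mathcal F_D)\big\}. \tag{1}
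$$
At each scale, (1) asks that $C_t$ be close to a simple image plus a precisely observed contrast.

The best contrast $b_D$ changes with $D$. The differences $b_{D/2}-b_D$ split $C_t$ into logarithmically many contrasts. The one at scale $D$ has complexity about $D$ and variance about $\omega_t^2(S)/D$, so it can be estimated with squared error about $\omega_t^2(S)$. The individual components $B_r$ are never estimated and need not be identifiable.

We use the following dictionary. For $D>0$, let $\epsilon_D$ be the least radius at which at most $e^D$ points of $K$ cover $K$, and let $\mathcal N_D$ be such a set of points. Then $\mathcal F_D$ consists of

- the zero image,
- the sets $2^{-j}\mathcal N_D$ for $0\le j\le\lceil\log_2n\rceil$, and
- a smallest $1/n$-net of the images with at most $D$ jumps and norm at most $2\sqrt n$.

Images with at most $D$ jumps lie in at most $(2d+1)^D$ subspaces of dimension at most $D+1$, so the size condition holds.

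### 3.2 Estimation and Implementation

**Probes.** For $\|g\|=1$, a *probe* $\widehat m_t(g)$ estimates $(C_t,g)$ from one half of source $t$. If $\Sigma_t$ is known, it is the average of $Y_{ti}\langle X_{ti},\Sigma_t^{-1}\Sigma g\rangle$, clipped to $[-AL,AL]$. If $\Sigma_t$ is unknown, we work in the square setting and use $\sum_i\gamma_iY_{ti}$, where $\gamma$ solves
$$
\min_\gamma\ \max_j\Big|\Big\langle\sum_i\gamma_iX_{ti}-g,\ \chi_j\Big\rangle\Big|\quad\text{subject to}\quad\sum_i\gamma_i^2\le 2\kappa/n_t. \tag{2}
$$
Write $\widehat m_a=\sum_ta_t\widehat m_t$. Put $\varsigma=AL^{3/2}$ and $\beta=A\varsigma\sqrt L$.

**Selection rule.** Let $\mathcal H$ be a finite set of images. For each unordered pair in $\mathcal H$, fix a *pair direction* $g_{ff'}=\pm(f-f')/\|f-f'\|$, and let
$$
\Delta_a(f,f')=|\widehat m_a(g_{ff'})-(f,g_{ff'})|,\qquad \Delta_a(f,f)=0.
$$
Given a penalty $\pi\ge0$, the rule estimates $C_a$ by a minimizer over $\mathcal H$ of
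$$
Q(f)=\pi(f)+\max_{f'\in\mathcal H}\{\Delta_a(f,f')-\pi(f')\}_+ . \tag{3}
$$

**The adaptive estimator.** Let $\mathcal H_D=\{f-f':f\in\mathcal F_D,\ f'\in\mathcal F_{D/2}\}$. Steps 1–3 use the first halves of the samples. They run over $k\in[T]$, scales $D\ge k$, and powers of two $\tau\in[n^{-1/2},1]$.

1. *Screen.* Accept $f\in\mathcal H_D$ if some $a$ with at most $k$ nonzero entries satisfies $Dv(a)\le\tau^2$ and $\max_{f'\in\mathcal H_D}\Delta_a(f,f')\le2\beta\tau$. Call $a$ a *witness* for $f$.
2. *Thin.* Let $\mathcal P_{k,D,\tau}$ be a maximal set of accepted images with pairwise distances greater than $7\beta\tau$.
3. *Add.* Let $\mathcal L_k$ consist of $0$ and all sums $\sum_{D\ge k}f_D$ with $f_D\in\mathcal P_{k,D,\tau}$ for a common $\tau$.
4. *Select.* Using the second half of source $t$, obtain $\widehat C_t$ from (3) with $a=e_t$, $\mathcal H=\bigcup_k\mathcal L_k$, and
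$$
\pi(f)^2=\frac{\varsigma^2}{n_t}\min_{k:\,f\in\mathcal L_k}\log\frac{4T^2|\mathcal L_k|}{\delta}.
$$

Thinning is the important step. Screening searches a $T$-dimensional family of contrasts, but the thinned list has a size governed by the rank of the coefficients. Source $t$ pays for selection from this shorter list only. The estimator uses neither $\mathcal U$ nor $R$. It does not run in polynomial time.

**A polynomial-time estimator.** In the square setting, compute $y_j=(\widehat m_t(\chi_j))_{t\in[T]}\in\mathbb R^T$ for $j\in[d]$ from the first halves. Every nonempty finite family in $\mathbb R^T$ has a nonempty subfamily of at most $T$ vectors that expresses each member with coefficients in $[-2,2]$. Such a *spanner* can be found in polynomial time (Awerbuch and Kleinberg, 2008).

Let $J_1$ index a spanner of the $y_j$, let $J_2$ index a spanner of those remaining, and continue until none remain. Let $E$ be the span of the images
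$$
F_{t,k}=\sum_{j\in J_1\cup\dots\cup J_k}\widehat m_t(\chi_j)\chi_j,\qquad t\in[T],\quad k\in\{1,2,4,\dots,d\}.
$$
Take an orthonormal basis $(g_i)$ of $E$, and output $\widetilde C_t=\sum_i\widehat m_t(g_i)g_i$, with probes from the second half. The only optimization problems involved are the convex programs (2).

## 4 Theoretical Guarantees

**Assumption 1.** All images and errors are independent, and the images are identically distributed within each source. The errors have mean zero. For a constant $\kappa\ge3$ and all $t$, $i$ and $g$,
$$
\|\varepsilon_{ti}\|_{\psi_2}\le\kappa,\qquad \|\langle X_{ti},g\rangle\|_{\psi_2}^2\le\kappa\langle g,\Sigma_tg\rangle,\qquad \Sigma\preceq\Sigma_t\preceq\kappa\Sigma,\qquad \|C_t\|\le1 .
$$

**Assumption 2.** Either (a) the matrices $\Sigma_t$ are known, or (b) they are unknown, the square setting holds, and every $C_t\in K_{\rm TV}$.

Here $\|Z\|_{\psi_2}$ is the least $s$ with $\mathbb E\exp(Z^2/s^2)\le2$. Under Assumption 1, $\|\widehat C_t-C_t\|^2$ is the excess prediction risk of source $t$, up to a factor $\kappa$. Case (a) allows any condition number for $\Sigma$. Neither case requires $n_t$ to be large.

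Let $H(\epsilon)$ be the logarithm of the least number of closed $\epsilon$-balls centered in $K$ that cover $K$. Define
$$
\varphi(m)=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{H(\epsilon)}m\Big\},\qquad
\rho_t(S)=\sup_{u\in\mathcal U}\ u_t^2\,\varphi\Big(\sum_{t'\in S}n_{t'}u_{t'}^2\Big),\qquad\rho_t=\rho_t([T]),
$$
where terms with $u_t=0$ count as zero.

**Theorem 1.** *Consider any $(\mathcal U,K)$-model under Assumption 1, and fix $t$.*

*(i) Under Assumption 2(a), there is an estimator depending on $\mathcal U$ and $K$ such that, at every member of the model, its squared error for $C_t$ is $\lesssim\rho_t$ with probability at least $1-\delta$.*

*(ii) If the errors are standard normal, then every estimator of $C_t$ has squared error at least $c\rho_t/\log(2n)$ with probability at least $1/3$ at some member of the model.*

This answers (Q1). The case $T=1$ shows that $\varphi$ is the single-source minimax rate, up to logarithmic factors. The lower bound uses only tuples $(u_1f,\dots,u_Tf)$ with one fixed $u$. For any given source, the whole model is therefore no harder than its hardest one-component submodel, up to the same factors.

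For TV classes, Lemma 5 makes the formula explicit. Put
$$
\bar\rho_t=\max_{u\in\mathcal U}\frac{u_t^2}{\sqrt{1+\sum_{t'}n_{t'}u_{t'}^2}}. \tag{4}
$$
In the square setting with $K=K_{\rm TV}$, we have $\rho_t\lesssim\bar\rho_t$ always, and $\rho_t\ge c\bar\rho_t$ when $n\le d^2$. For $T=1$ this recovers the known $m^{-1/2}$ rate (Hütter and Rigollet, 2016; Sadhanala et al., 2016).

To address (Q2), let $G_S$ be the matrix with entries $\sqrt{n_tn_{t'}}\,(C_t,C_{t'})$ for $t,t'\in S$. Let $\ell_t(S)\in[0,1]$ be the $t$-th diagonal entry of $G_S(G_S+|S|\,\mathrm{Id})^{-1}$. By the ridge regression formula,
$$
\frac{|S|\,\ell_t(S)}{n_t}=\min_{b:\ \mathrm{supp}(b)\subseteq S}\big\{|S|\,v(b)+\|C_t-C_b\|^2\big\}. \tag{5}
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $C_1,\dots,C_T$ span a space of dimension at most $R$, where $R\ge1$. With probability at least $1-\delta$, simultaneously for all $t$ and all $S\ni t$,*
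$$
\|\widehat C_t-C_t\|^2\lesssim\omega_t^2(S)+\frac{\min(R,|S|)+|S|\,\ell_t(S)}{n_t}. \tag{6}
$$
*If the coefficients lie in a $(\mathcal U,K)$-model, then $\omega_t^2(S)$ may be replaced by $\rho_t(S)$.*

With $S=[T]$, each source attains the risk of Theorem 1 plus $(R+T\ell_t)/n_t$, where $\ell_t=\ell_t([T])$. Since $\sum_t\ell_t\le R$, the quantity $T\ell_t$ is at most $R$ on average over sources. With $S=\{t\}$, each source attains the minimax risk it would have alone, plus $1/n_t$. Intermediate choices show that unhelpful sources cost only logarithmic factors.

Both additive terms are necessary.

**Theorem 3.** *Consider the square setting with $K=K_{\rm TV}$, independent standard normal pixels, and standard normal errors. In each case below there is a finite family of PAIR models such that every estimator has the stated expected squared error for $C_1$ at some tuple in one of them.*

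*(i) Let $1\le R<T$, $R\le d$ and $n_1\ge R^2$. The models have $R$ components, and the error is at least $cR/n_1$ for all $n_2,\dots,n_T$. Yet $\rho_1\to0$ and $\ell_1\to0$ as $n_2,\dots,n_T\to\infty$.*

*(ii) Let $1\le k\le T$, $n_1=\dots=n_T\ge16k^2$ and $d\ge Ak^2$. The models have one component, and the error is at least $k/(4n_1)$. Here $k/3\le T\ell_1\le k$, whereas $\rho_1\lesssim(k/T)^{1/4}\,k/n_1$.*

Part (ii) shows that ignorance of the weights can cost a power of $T$, even with one component.

The oracle inequality (6) needs no convexity, so it also covers the jump classes of Sui et al. (2025). Let $C_t=\sum_rw_{tr}B_r$ with any real matrix $W$, where $B_r$ has at most $s_r$ jumps and $s_1\ge\dots\ge s_R\ge1$. Put $\bar s_r=\sum_{j\ge r}s_j$. Let $\mathcal W_r$ be the span of the first $r$ columns of $W$, and define
$$
\lambda_{tr}=\max\{u_t^2:u\in\mathcal W_r,\ I(u)\le1\}=\min\{v(b):e_t-b\perp\mathcal W_r\}. \tag{7}
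$$
The equality is Hilbert space duality. The number $1/\lambda_{tr}\ge n_t$ is the effective sample size of source $t$ at complexity $s_r$.

**Corollary 1.** *In this jump model, under Assumptions 1 and 2, with probability at least $1-\delta$ and for all $t$,*
$$
\|\widehat C_t-C_t\|^2\lesssim\max_r\bar s_r\lambda_{tr}+\frac R{n_t}+T\lambda_{tR}.
$$
*Conversely, suppose that the errors are standard normal, $4\le s_r\le d$, and $s_r\lambda_{t'r}\le1$ for all $t'$. Then the minimax risk of source $t$ over the tuples satisfying Assumption 1 is $\gtrsim s_r\lambda_{tr}$, even if $W$ is known.*

The leading terms agree up to logarithms and a factor $R$. Suppose the sample sizes are equal, $|w_{tr}|\le M_W$, and $W^\top W/T\succeq m_W\mathrm{Id}$. Then $\lambda_{tr}\le RM_W^2/(n_1Tm_W)$. For fixed $R$ and $M_W$ and for $\bar s_1\ge T$, the bound becomes $\bar s_1/(n_1Tm_W)+R/n_1$. This is the order that Sui et al. (2025) state for the average error. Here it holds for every source, without their factor $(pq)^2$ and without $n_1\ge pq$.

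**Theorem 4.** *Suppose Assumptions 1 and 2 hold in the square setting. In every $(\mathcal U,K_{\rm TV})$-model, with probability at least $1-\delta$ and for all $t$,*
$$
\|\widetilde C_t-C_t\|^2\lesssim T^3\,(\bar\rho_t+1/n_t).
$$
*In the jump model, the same bound holds with $\max_r\bar s_r\lambda_{tr}$ in place of $\bar\rho_t$.*

For a fixed number of sources, (4) is thus attained in polynomial time, up to logarithms and an additive $1/n_t$, however many components there are.

## 5 Examples

The first three examples use $K_{\rm TV}$ with $n\le d^2$. Rates are stated up to logarithmic factors, and all amplitudes $V_r$ lie in $[n_1^{-1/2},1/2]$.

**Two groups and three components.** Let $C_1=V_0B_0+V_1B_1$ and $C_2=V_0B_0+V_2B_2$. For $u_1=x\in[0,V_0+V_1]$, the smallest feasible $|u_2|$ is $(x-V_1-V_2)_+$. Formula (4) gives source 1 the risk
$$
\frac{V_0}{\sqrt{n_1+n_2}}+\frac{V_1+\min(V_0,V_2)}{\sqrt{n_1}} .
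$$
Source 1 pays at its own sample size for the private component of the other group. If $V_2\ge V_0$, no amount of data from source 2 improves its rate.

**A helpful source that shares nothing.** Let $C_1=V_0B_0$ and $C_2=V_0B_0+V_2B_2$, with $V_2\ge V_0$. The risk of source 1 is $V_0/\sqrt{n_1}$. Now add $C_3=V_2B_2$, with $n_3=n_2$. Then $u_1=u_2-u_3$ on $\mathcal U$, and the risk falls to $V_0/\sqrt{n_1+n_2}$.

**Full sharing without gain.** Let $W$ be a $T\times T$ Hadamard matrix divided by $T$. Every source uses every component. But $e_t\in\mathcal U$ for every $t$, so each source has the minimax risk it would have alone.

**Sources at unequal distances.** For a general $K$, require $C_t\in K$ and $C_t-C_1\in\eta_tK$. Testing against linear functionals bounded by one on $K$ shows that this is a $(\mathcal U,K)$-model with $\mathcal U=\{u\in[-1,1]^T:|u_t-u_1|\le\eta_t\}$. Hence
$$
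\rho_1=\sup_{0<x\le1}x^2\,\varphi\Big(n_1x^2+\sum_{t\ge2}n_t(x-\eta_t)_+^2\Big).
$$

## 6 Discussion

Under our assumptions, the gain of each source is determined by the single-source rate and by one convex set in $\mathbb R^T$. The sharing structure need not be known or identifiable for this gain to be realized, apart from the two additive terms of Theorem 2.

Several questions remain open. Our classes allow components to overlap and cancel, and requiring disjoint supports may permit larger gains. We have not treated high signal-to-noise ratios or covariances that are incomparable across sources. We have not optimized the logarithmic factors or the factor $T^3$, and the estimators have not been tested numerically.

## A Proofs of Theorems

The proofs use five lemmas, collected in Section A.1. The Pinsker, Fano, Assouad and Varshamov–Gilbert bounds are used in their standard forms (Tsybakov, 2009, Chapter 2). Write $\xi_t(g)=\sqrt{n_t}\{\widehat m_t(g)-(C_t,g)\}$. We repeatedly use
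$$
\|C_a\|\le\sum_t|a_t|\le\sqrt{n\,v(a)}. \tag{8}
$$

**Proof of Theorem 1.**

*Step 1: the upper bound.* For $D=1/2,1,\dots,D_1$, Lemma 4 gives a vector $b_D$, depending only on $\mathcal U$, $K$ and the sample sizes, with
$$
\sqrt{Dv(b_D)}+\epsilon_D\,h(e_t-b_D)\le\sqrt{\rho_t}.
$$
Put $\mathcal F'_D=h(e_t-b_D)\mathcal N_D$. Since $e^{1/2}<2$ and $K$ is symmetric, we may take $\mathcal N_{1/2}=\{0\}$. The image $C_t-C_{b_D}$ lies in $h(e_t-b_D)K$, so it is within $\sqrt{\rho_t}$ of $\mathcal F'_D$.

Apply Lemma 3 with $D_0=1$ and $\omega^2=\rho_t$. It gives known vectors $a_D$ with $Dv(a_D)\le9\rho_t$. Each $C_{a_D}$ is within $2\sqrt{\rho_t}$ of the set $\mathcal F'_D-\mathcal F'_{D/2}$, which has at most $e^{2D}$ elements.

By Lemma 1 and a union bound, with probability at least $1-\delta$ the error of $\widehat m_{a_D}$ is at most $\beta\sqrt{Dv(a_D)}\le3\beta\sqrt{\rho_t}$ on all pair directions of this set, for all $D$. Apply (3) with the constant penalty $3\beta\sqrt{\rho_t}$. By Lemma 2, each $C_{a_D}$ is estimated with error $\lesssim\sqrt{\rho_t}$. The sum of these $O(L)$ estimates proves (i).

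*Step 2: the lower bound.* Fix $u\in\mathcal U$ with $u_t\ne0$, and let $m=I(u)\le n$. Consider the tuples $(u_1f,\dots,u_Tf)$ with $f\in K$. The Kullback–Leibler divergence between those given by $f$ and $f'$ is at most $\kappa m\|f-f'\|^2$.

Set $\epsilon^2=\varphi(m)/2$. The definition of $\varphi$ gives $H(\epsilon)\ge m\epsilon^2>0$. Put $J=\lceil\log_2(2n)\rceil$ and $\theta=1/(4\sqrt{\kappa J})$.

Suppose first that $m\epsilon^2\le2J$. Since $H(\epsilon)>0$, the convex set $K$ contains some $f$ of norm $\theta\epsilon$. The divergence between $f$ and $0$ is at most $1/8$. By Pinsker's inequality, every test between them errs with probability at least $3/8$ under one of the two.

Suppose next that $m\epsilon^2>2J$. Then $2^J\epsilon\ge1$, so $H(2^J\epsilon)=0$. Hence $H(2^j\epsilon)-H(2^{j+1}\epsilon)\ge m\epsilon^2/J$ for some $0\le j<J$. Some ball of radius $2^{j+1}\epsilon$ centered in $K$ therefore contains $M\ge\exp(m\epsilon^2/J)$ points of $K$ that are more than $2^j\epsilon$ apart. Otherwise, maximal separated subsets of the balls in an optimal cover would give too small a cover at radius $2^j\epsilon$.

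Multiply these points and the center by $2^{-j}\theta$. They remain in $K$, and the points are $\theta\epsilon$-separated. Each has divergence at most $4\kappa m\theta^2\epsilon^2\le\frac14\log M$ from the center. Since $\log M>2$, Fano's inequality gives testing error at least $1-\frac14-\frac12\log2>\frac13$.

In both cases the squared error for $C_t$ is at least $u_t^2\theta^2\epsilon^2/4$ with probability at least $1/3$. Choosing $u$ to attain half the supremum proves (ii). ∎

**Proof of Theorem 2.**

*Step 1: uniform control of the probes.* Lemma 1 and independence give
$$
\mathbb E\exp\Big\{\sum_{t\in S}\xi_t(g)^2/\varsigma^2\Big\}\le2^{|S|}.
$$
Use Markov's inequality and a union bound over $D$, the pair directions $g$ of $\mathcal H_D$, and the sets $S$ of size $\min(D,T)$. With probability at least $1-\delta/2$, all these sums satisfy $\sum_{t\in S}\xi_t(g)^2\le\beta^2D$. By Cauchy–Schwarz,
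$$
|\widehat m_a(g)-(C_a,g)|\le\beta\sqrt{Dv(a)} \tag{9}
$$
for every such $g$ and every $a$ with at most $D$ nonzero entries. We work on this event.

*Step 2: the lists are short.* Let $f\ne f'$ belong to $\mathcal P_{k,D,\tau}$, with witnesses $a$ and $a'$. Evaluating $f-f'$ on its own pair direction and using (9),
$$
7\beta\tau<\|f-f'\|\le\Delta_a(f,f')+\Delta_{a'}(f',f)+2\beta\tau+\|C_a-C_{a'}\|\le6\beta\tau+\|C_a-C_{a'}\| .
$$
The witness contrasts are thus more than $\tau$ apart. By (8), their norms are at most $\tau\sqrt n$. They lie in one subspace of dimension at most $R$. They also lie in a union of at most $T^k$ subspaces of dimension at most $k$. The volume bound gives
$$
|\mathcal P_{k,D,\tau}|\le\min\{(3\sqrt n)^R,\ (3T\sqrt n)^k\}.
$$
There are $O(L)$ values of $D$ and of $\tau$, so $\log|\mathcal L_k|\lesssim\min(R,k)$.

*Step 3: the lists contain good candidates.* Fix $S\ni t$, and put $k=|S|$ and $\omega^2=\max\{\omega_t^2(S),\,k\ell_t(S)/n_t\}$. If $3\omega>1$, the zero image is within $3\omega$ of $C_t$. Otherwise, let $\tau$ be the smallest grid value that is at least $3\omega$. Then $\tau\le6\omega+2n^{-1/2}$.

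Let $D_0$ be the smallest power of two that is at least $k$. For $D\ge D_0$, take $b_D$ and $f_D\in\mathcal F_D$ from (1). Let $b_{D_0/2}$ be the minimizer in (5), and let $f_{D_0/2}=0$. Since $D_0/2\le k$, Lemma 3 applies.

The resulting vectors $a_D$ are supported on $S$ and satisfy $Dv(a_D)\le\tau^2$. By (9), $a_D$ is a witness for $f_D-f_{D/2}\in\mathcal H_D$, because $2\omega+\beta\tau\le2\beta\tau$. By maximality, $\mathcal P_{k,D,\tau}$ has a point within $7\beta\tau$ of this image. Summing over $D$ gives
$$
\mathrm{dist}(C_t,\mathcal L_k)\lesssim\omega+n^{-1/2}.
$$

*Step 4: selection.* Condition on the first halves, and write $\pi(f)^2=\varsigma^2x(f)/n_t$. Then $\sum_fe^{-x(f)}\le\delta/(4T)$. By Lemma 1, the probe error on $g_{ff'}$ exceeds $\pi(f)+\pi(f')$ with probability at most $2e^{-x(f)-x(f')}$. Summed over pairs and sources, this is at most $\delta/2$. Lemma 2 and Steps 2–3 now give (6).

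*Step 5: convex models.* Restricting a $(\mathcal U,K)$-model to the sources in $S$ gives a model of the same kind, with $\mathcal U$ replaced by its coordinate projection. Lemma 4 gives $b$ supported on $S$ with
$$
\eta:=h(e_t-b)\le1,\qquad \sqrt{Dv(b)}+\epsilon_D\eta\le\sqrt{\rho_t(S)}.
$$
Choose a dictionary scale $2^{-j}$ between $\eta$ and $\max(2\eta,1/n)$. Then $C_t-C_b\in2^{-j}K$, so its distance to $\mathcal F_D$ is at most $2\epsilon_D\eta+1/n$. Hence $\omega_t^2(S)\le8\rho_t(S)+2/n^2$. ∎

**Proof of Theorem 3.**

*Step 1: the rank term.* Let $B_r$ be one quarter of the indicator of the $r$-th pixel, so that $B_r\in K_{\rm TV}$. Put $C_{r+1}=B_r$ for $r\le R$, let all later sources be zero, and let $C_1=n_1^{-1/2}\sum_r\zeta_rB_r$ with unknown signs $\zeta_r$.

Only source 1 carries information about the signs. Changing one sign moves $C_1$ by $1/(2\sqrt{n_1})$ and gives divergence $1/4$. Assouad's lemma yields risk at least $cR/n_1$.

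On $\mathcal U$ we have $u_1^2\le\sum_ru_{r+1}^2$, so $I(u)\ge u_1^2\min_{t\ge2}n_t$. Lemma 5 then gives $\rho_1\to0$. Also $C_1=C_b$ for a fixed $b$ with $b_1=0$, so (5) gives $\ell_1\to0$.

*Step 2: a prior for the leverage term.* Take $k$ disjoint blocks of $J=\lceil10e^7k\rceil$ pixels. Form a set $V$ by choosing one pixel uniformly from each block. Let $\mu=(Tk)^{-1/4}$, draw independent uniform signs $\zeta_t$, and put
$$
C_1=n_1^{-1/2}\,1_V,\qquad C_t=\zeta_t\,\mu\, n_1^{-1/2}\,1_V\quad(t\ge2).
$$
This is a PAIR tuple with component $1_V/(4k)\in K_{\rm TV}$. Its weights are $w_1=4k/\sqrt{n_1}\le1$ and $w_t=\zeta_t\mu w_1$.

Since $I(w)\ge16k^2\sqrt{T/k}$, Lemma 5 gives
$$
\rho_1\lesssim w_1^2/\sqrt{I(w)}\le4(k/T)^{1/4}k/n_1.
$$
The matrix $G_{[T]}$ has rank one, first diagonal entry $k$, and trace at most $k+\sqrt{Tk}\le2T$. Therefore $k/3\le T\ell_1\le k$.

*Step 3: a second-moment bound.* Let $\mathbb Q$ be the law under which responses and images are independent and have their correct marginals. These marginals are the same for all draws from the prior.

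Take two independent draws, with likelihood ratios $\mathsf L$ and $\mathsf L'$ relative to $\mathbb Q$. By Mehler's expansion, one observation from source $t$ contributes to $\mathbb E_{\mathbb Q}\mathsf L\mathsf L'$ the factor
$$
\sum_{j\ge0}x_t^j=(1-x_t)^{-1},\qquad x_t=\frac{\langle C_t,C'_t\rangle}{1+\|C_t\|^2}.
$$
Let $m=|V\cap V'|$. Since $|x_t|\le k/n_1\le1/16$, we have $(1-x_t)^{-2n_1}\le\exp(2n_1x_t+2n_1x_t^2)$. Source 1 contributes at most $e^{3m}$. After averaging over signs, each other source contributes at most $\exp(4\mu^4m^2)$. The product is at most $\exp(3m+4m^2/k)\le e^{7m}$.

Call an estimate successful for a draw if its squared error is below $k/(2n_1)$. Since $\|C_1-C_1'\|^2=2(k-m)/n_1$, one estimate can succeed for both draws only if $m\ge1$. Write the prior probability of success as a $\mathbb Q$-expectation and apply Cauchy–Schwarz. As $m$ is binomial with parameters $k$ and $1/J$,
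$$
\mathbb P(\text{success})^2\le\mathbb E[e^{7m};\,m\ge1]\le(1+e^7/J)^k-1<1/4 .
$$
The Bayes risk is therefore at least $k/(4n_1)$. ∎

**Proof of Corollary 1.** Given $D$, let $r\ge0$ be the least index with $\bar s_{r+1}\le D$, where $\bar s_{R+1}=0$. If $r=0$, take $b=0$. Otherwise take the minimizer $b$ in (7), for which $Dv(b)\le\bar s_r\lambda_{tr}$.

In both cases $C_t-C_b$ is a combination of $B_{r+1},\dots,B_R$, so it has at most $D$ jumps. Since $v(b)\le1$, its norm is at most $2\sqrt n$ by (8). Hence $\omega_t^2([T])\le\max_r\bar s_r\lambda_{tr}+n^{-2}$. The minimizer in (7) for $r=R$ has $C_b=C_t$, so (5) is at most $T\lambda_{tR}$. Theorem 2 gives the upper bound.

For the lower bound, assume $\lambda_{tr}>0$ and put $k=\lfloor s_r/4\rfloor$. Choose $u\in\mathcal W_r$ with $I(u)=k$ and $u_t^2=k\lambda_{tr}$. Then $u_{t'}^2\le k\lambda_{t'r}\le1$ for all $t'$.

Let $K$ be the unit ball of the images supported on $k$ fixed pixels. Each such image has at most $4k\le s_r$ jumps, so every tuple $(u_1f,\dots,u_Tf)$ with $f\in K$ lies in the jump model. By volume, $H(\epsilon)\ge k\log(1/\epsilon)$, and so $\varphi(k)\ge1/2$. Apply Theorem 1(ii) with $\mathcal U$ the segment from $-u$ to $u$. ∎

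**Proof of Theorem 4.**

*Step 1: one space approximates every contrast.* As in Step 1 of the proof of Theorem 2, with probability at least $1-\delta/2$,
$$
|a^\top y_j-\langle C_a,\chi_j\rangle|\le\nu:=\beta\sqrt{Tv(a)}\qquad\text{for all }a\text{ and }j .
$$
Fix $a\ne0$. Put $\theta_j=\langle C_a,\chi_j\rangle$ and $\Gamma=\sum_j\min(\theta_j^2,\nu^2)$. Let $k$ be the smallest power of two exceeding $\#\{j:|\theta_j|>\nu\}$, capped at $d$. Then $k\le1+2\Gamma/\nu^2$.

Consider $\sum_ta_tF_{t,k}\in E$. Its squared error on $J_1\cup\dots\cup J_k$ is at most $kT\nu^2$. Suppose some index $j$ lies outside these layers. Then $k<d$, and one of the $k$ layers contains only indices $j'$ with $|\theta_{j'}|\le\nu$. That layer spans $y_j$ with coefficients in $[-2,2]$. Hence $|a^\top y_j|\le4T\nu$ and $|\theta_j|\le5T\nu$. It follows that $\theta_j^2\le25T^2\min(\theta_j^2,\nu^2)$. Altogether,
$$
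\mathrm{dist}^2(C_a,E)\le27T^2\Gamma+T\nu^2. \tag{10}
$$

*Step 2: telescoping.* Let $\widetilde\omega_t^2$ be (1) with $S=[T]$ and with $\mathcal F_D$ replaced by the images having at most $D$ nonzero Haar coefficients. Put $\omega^2=\max(\widetilde\omega_t^2,1/n_t)$. Apply Lemma 3 with $D_0=1$ and $b_{1/2}=e_t$.

Each $C_{a_D}$ is within $2\omega$ of an image with at most $2D$ nonzero coefficients. For $a=a_D$ we have $D\nu^2\le9\beta^2T\omega^2$, so $\Gamma\le2D\nu^2+4\omega^2\lesssim T\omega^2$. Since $E$ is a linear space, (10) gives $\mathrm{dist}^2(C_t,E)\lesssim T^3\omega^2$.

Now condition on the first halves. We have
$$
\|\widetilde C_t-C_t\|^2=\mathrm{dist}^2(C_t,E)+\sum_i\xi_t(g_i)^2/n_t .
$$
Since $\dim E\le T(1+\log_2d)$, Lemma 1 makes the last term $\lesssim T/n_t$ for all $t$, with probability at least $1-\delta/2$.

*Step 3: the two classes.* In a $(\mathcal U,K_{\rm TV})$-model, Lemma 5 puts $C_t-C_b$ within $\Lambda h(e_t-b)/\sqrt D$ of a $D$-sparse Haar expansion. Lemma 4 with $\epsilon=D^{-1/2}$ then gives $\widetilde\omega_t^2\lesssim\bar\rho_t$.

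In the jump model, take the least $r\ge0$ with $1+\Lambda\bar s_{r+1}\le D$, and choose $b$ as in the proof of Corollary 1. By Lemma 5, $C_t-C_b$ is $D$-sparse. If $r\ge1$, then $D\lesssim\bar s_r$. Hence $\widetilde\omega_t^2\lesssim\max_r\bar s_r\lambda_{tr}$. ∎

### A.1 Technical lemmas

**Lemma 1.** *Under Assumptions 1 and 2, for each fixed $g$ with $\|g\|=1$, the variables $\xi_t(g)$ are independent and satisfy $\|\xi_t(g)\|_{\psi_2}\le\varsigma$. Under Assumption 2(a), also $\|\widehat m_a(g)-(C_a,g)\|_{\psi_2}\le A\varsigma\sqrt{v(a)}$ for each fixed $a$.*

*Proof.* Independence holds because different sources are used.

*Case (a).* We have $\Sigma\Sigma_t^{-1}\Sigma\preceq\Sigma$, so both factors of $Y_{ti}\langle X_{ti},\Sigma_t^{-1}\Sigma g\rangle$ have $\psi_2$-norm at most $A$. Their product has mean $(C_t,g)\in[-1,1]$. By Bernstein's inequality, the unclipped error exceeds $x$ in absolute value with probability at most $2\exp\{-cn_t\min(x^2,x)\}$.

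Clipping does not increase the error and bounds it by $AL+1$. Hence $\|\xi_t\|_{\psi_2}\le A\sqrt L$. For a sufficiently large clipping constant, clipping occurs with probability at most $1/T$. Cauchy–Schwarz then gives $|\mathbb E\xi_t|\le A/\sqrt T$. The last claim follows by splitting $\sum_ta_t\xi_t/\sqrt{n_t}$ into its mean and a sum of independent centered sub-Gaussian variables.

*Case (b).* Let $M$ be the value of (2). The choice $\gamma=0$ shows that $M\le1$. The choice $\gamma_i=\langle X_{ti},\Sigma_t^{-1}g\rangle/n_t$ is feasible except with probability $2^{n_t}e^{-2n_t}\le e^{-n_t}$. For this choice, each of the $d$ quantities in (2) is a centered average of sub-exponential variables. Therefore
$$
\mathbb P(M>x)\le e^{-n_t}+2d\,e^{-cn_tx^2}\le3d\,e^{-cn_tx^2}\qquad(0\le x\le1),
$$
and $\|\sqrt{n_t}M\|_{\psi_2}\le A\sqrt L$.

The probe error equals $\sum_i\gamma_i\varepsilon_{ti}+\langle\sum_i\gamma_iX_{ti}-g,C_t\rangle$. The weights depend only on the images, so the first term has $\psi_2$-norm at most $A/\sqrt{n_t}$. The second is at most $\Lambda M$ in absolute value, by Lemma 5. ∎

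**Lemma 2.** *Suppose $|\widehat m_a(g_{ff'})-(C_a,g_{ff'})|\le\pi(f)+\pi(f')$ for all pairs in $\mathcal H$. Then a minimizer $\widehat f$ of (3) satisfies $\|\widehat f-C_a\|\le3\|f-C_a\|+4\pi(f)$ for every $f\in\mathcal H$.*

*Proof.* The hypothesis gives $Q(f)\le\|f-C_a\|+2\pi(f)$. Moreover,
$$
\|\widehat f-f\|\le\Delta_a(\widehat f,f)+\Delta_a(f,\widehat f)\le Q(\widehat f)+Q(f)\le2Q(f).
$$
The triangle inequality completes the proof. ∎

**Lemma 3.** *Suppose that for $D=D_0/2,D_0,\dots,D_1$ we have $Dv(b_D)\le\omega^2$ and $\|C_t-C_{b_D}-f_D\|\le\omega$, with $f_{D_0/2}=0$. For $D\ge D_0$, put $a_D=b_{D/2}-b_D$. Then*
$$
Dv(a_D)\le9\omega^2,\qquad\|C_{a_D}-(f_D-f_{D/2})\|\le2\omega,\qquad\Big\|C_t-\sum_{D\ge D_0}C_{a_D}\Big\|\le2\omega .
$$

*Proof.* The first two claims follow from the triangle inequality, since $1+\sqrt2\le3$. The last image equals $(C_t-C_{b_{D_0/2}})+C_{b_{D_1}}$. Its first term has norm at most $\omega$. So does its second, by (8) and $D_1\ge n$. ∎

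**Lemma 4.** *For $D,\epsilon>0$, there is $b$ with $h(e_t-b)\le1$ and*
$$
\sqrt{Dv(b)}+\epsilon\,h(e_t-b)=\max\{\epsilon u_t:u\in\mathcal U,\ \epsilon^2I(u)\le D\}.
$$
*The square of this value is at most $\rho_t$ if $\epsilon=\epsilon_D$. It is at most $2\bar\rho_t$ if $D\ge1$ and $\epsilon=D^{-1/2}$.*

*Proof.* Let $b$ minimize the left side, which is continuous and coercive. Comparison with $b=0$ gives $h(e_t-b)\le h(e_t)\le1$. Since $\mathcal U$ is compact and convex, the minimax theorem shows that the minimum equals
$$
\max_{u\in\mathcal U}\ \inf_b\big\{\sqrt{Dv(b)}-\epsilon u^\top b+\epsilon u_t\big\}.
$$
The infimum is $\epsilon u_t$ when $\epsilon^2I(u)\le D$, and $-\infty$ otherwise. This proves the identity.

Every radius below $\epsilon_D$ has entropy greater than $D$, so $\varphi(m)\ge\min(\epsilon_D^2,D/m)$. Thus $\epsilon_D^2I(u)\le D$ implies $\epsilon_D^2u_t^2\le u_t^2\varphi(I(u))\le\rho_t$. Finally, $I(u)\le D^2$ and $D\ge1$ imply $u_t^2/D\le2u_t^2/\sqrt{1+I(u)}$. ∎

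**Lemma 5.** *Consider the square setting, and put $\Lambda=1+3\log_2p$.*

*(i) Each $f\in K_{\rm TV}$ has $\sum_j|\langle f,\chi_j\rangle|\le\Lambda$, and is within $\Lambda/\sqrt D$ of its best $D$-term Haar approximation. An image with $s$ jumps has at most $1+\Lambda s$ nonzero Haar coefficients.*

*(ii) For $K=K_{\rm TV}$, we have $\varphi(m)\le A\Lambda^2/\sqrt{1+m}$ for all $m>0$, and $\varphi(m)\ge c/\sqrt{1+m}$ for $0<m\le d^2$.*

*Proof.* (i) A nonconstant Haar function on a dyadic square of side $l$ takes the values $\pm1/l$. It changes sign under a shift by $l/2$ along one axis. Pair the pixels by this shift and telescope each difference. Each edge is used at most $l/2$ times, so the coefficient is at most half the TV of $f$ inside the square. In particular, it vanishes if the square contains no jump.

There are three such functions per square and $\log_2p$ levels, and the squares at each level are disjoint. The constant function has coefficient at most one. This proves the $\ell_1$ bound and the count. The approximation bound follows because all but the $D$ largest coefficients are at most $\Lambda/D$ in absolute value.

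(ii) Round the coefficients toward zero to multiples of $m^{-1/2}$. The squared error is at most $\Lambda m^{-1/2}$, and there are at most $(2d+1)^{\Lambda\sqrt m}$ possible results. Moving the centers into $K$ at most doubles the radius. Together with $\varphi\le1$, this gives the upper bound.

For the lower bound, put $k=\lceil\sqrt m\rceil\le d$. The images with entries $\pm1/(4k)$ on $k$ fixed pixels and zero elsewhere belong to $K_{\rm TV}$. By the Varshamov–Gilbert bound, at least $e^{ck}$ of them are more than $2c/\sqrt k$ apart. Hence $\varphi(m)\ge\min(c^2/k,\,ck/m)$, which proves the claim. ∎
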